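# Universal quantum computation in open quantum Hopfield neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the open quantum Hopfield network is a universal quantum device at every fixed nonzero transverse field and every finite temperature, provided its patterns may be designed. The model is used as originally defined, with symmetric Hebbian couplings, Glauber jumps, a uniform field, and no thresholds or external control. Given a circuit with real gates, we construct a network of polynomial size which, from any initial state and after a polynomial transient, applies the circuit repeatedly to qubits encoded in pairs of neurons, with any prescribed inverse-polynomial error per application. At positive temperature, the states that can be approximated by the encoded stationary state are exactly the real density matrices. Without the field only diagonal ones occur. Predicting a two-neuron correlation is BQP-complete whenever both field and inverse temperature are nonzero, and is classically tractable when either vanishes. The patterns are not random. At positive temperature we use more patterns than neurons, although $p\le N^{1+\eta}$ suffices for any fixed $\eta>0$.

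## I. Introduction

A recurrent neural network (NN) computes by relaxing. In the Hopfield model [1,2], binary neurons align with their local fields until they reach a stored configuration. The power of this classical mechanism is well understood. With hidden neurons, symmetric networks can evaluate arbitrary Boolean circuits [3], and their thermal states can approximate arbitrary probability distributions [4].

Relaxation can also perform quantum computations. Suitable Lindblad generators have the output of a quantum circuit in their stationary state [5], simulate other generators [6], and even compute fault-tolerantly without external control [7]. In these constructions the Hamiltonian or the jump operators are engineered to act coherently on several qubits.

Rotondo, Marcuzzi, Garrahan, Lesanovsky and Müller [8] proposed a much more rigid model. They wrote the thermal dynamics of the Hopfield NN in Lindblad form and added a uniform transverse field. They found a limit-cycle phase, suggested that it reflects coherent evolution in a stationary manifold, and asked whether NNs can benefit from such quantum effects. Later work proved the mean-field equations exact for a fixed number of patterns [9] and estimated the capacity for classical patterns [10]. Associative memories for quantum states have been proposed using other generators, namely general channels [11] and multi-spin Hamiltonians [12]. To our knowledge, the computational power of the original model has not been determined.

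Here we determine it for designed patterns. For every nonzero field and finite temperature, the slow dynamics of the network can reproduce any channel given by a real circuit, with polynomial overhead (Theorem 1). This identifies the encoded stationary states that the model can approximate (Theorem 2) and shows that its dynamics is BQP-complete (Theorem 3). Unless BQP = BPP, an arbitrarily weak field therefore gives a superpolynomial advantage over classical computation. The qubits occupy a small part of the network, and our results do not concern random patterns.

The mechanism has three parts. At low temperature, superpositions of classical fixed points are annihilated by all jump operators. A neuron measures the sign of its local field, so a large group of neurons suppresses chosen effects of the transverse field through the Zeno effect. Finally, a further group of neurons descends its energy landscape, runs a classical program, and lifts this suppression where it is needed.

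Several ingredients are borrowed. Zeno subspaces are due to Facchi and Pascazio [13], and Burgarth et al. showed that measurements can make simple dynamics universal [14]. We also use dark states [15], computation by measurement and one-bit teleportation [16,17], a failure-suppression idea of Knill, Laflamme and Milburn [18], and perturbed test functions [19]. Our contribution is to realise all of this inside one time-independent Hopfield generator.

## II. Methods

### A. Open quantum Hopfield NNs

Observables of $N$ neurons evolve under

$$
\mathcal L O=i[H,O]+\sum_{i,\pm}\Big(L_{i\pm}^\dagger OL_{i\pm}-\tfrac12\{L_{i\pm}^\dagger L_{i\pm},O\}\Big),\qquad H=\Omega\sum_i\sigma_i^x, \tag{1}
$$

$$
L_{i\pm}=\sqrt{\frac{1\pm\tanh\beta h_i}{2}}\;\sigma_i^\pm,\qquad h_i=\sum_{j\ne i}J_{ij}\sigma_j^z,\qquad J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^{(\mu)}\xi_j^{(\mu)}, \tag{2}
$$

with $\xi_i^{(\mu)}=\pm1$. This is the model of Ref. [8], with the sign convention under which a neuron aligns with its field. At $\beta=\infty$ we read $\tanh\beta h$ as $\operatorname{sign}h$. The parameters $\Omega$ and $\beta$ are fixed, and all constants may depend on them. In algorithmic statements they are rational, or $\beta=\infty$. Observables are Hermitian and $\|\cdot\|$ is the operator norm.

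We encode $n$ qubits in $2n+1$ *visible* neurons: a reference neuron $0$ and one pair for each qubit. Let $V$ be the isometry that sets the reference to $\uparrow$ and maps $|0\rangle\mapsto|{\uparrow\downarrow}\rangle$, $|1\rangle\mapsto|{\downarrow\uparrow}\rangle$. The model is symmetric under a global flip, so we identify a configuration with its mirror image. With $F$ the flip of all visible neurons, put

$$
O^\sharp=VOV^\dagger+FVOV^\dagger F,\qquad \operatorname{Tr}(\rho_LO)=\operatorname{Tr}(\rho\,O^\sharp). \tag{3}
$$

This defines the *encoded state* $\rho_L\ge0$, whose trace is at most one.

A *real circuit* consists of Hadamard gates $\mathsf H$, resets to $|0\rangle$, and *sign gates*, which are diagonal $\pm1$ matrices on at most three qubits. It may use work qubits that start in $|0\rangle$ and are discarded. Its size counts gates and qubits. Such circuits contain the Toffoli gate. We use Shi's theorem [20]: Hadamard and Toffoli gates with work qubits approximate every real orthogonal operator to any accuracy $\delta$, with size polynomial in $1/\delta$ for operators on a bounded number of qubits. In particular, they are universal for BQP.

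### B. Hebbian couplings and measuring neurons

We first show that we may design the couplings directly.

**Lemma 1.** *Let $A\neq0$ be a symmetric $m\times m$ integer matrix with zero diagonal. Put $S=\sum_{i<j}|A_{ij}|$, and let $d$ be the smallest power of two above $m$. For all integers $N\ge m$ and $R\ge1$ there are $p=RdS$ patterns such that $J_{ij}=\lambda A_{ij}$ on the first $m$ neurons, with $\lambda=Rd/N$, and these neurons are decoupled from the others.*

*Proof.* Let $c_1,\dots,c_d$ be the columns of a Hadamard matrix. For a pair $i<j\le m$ with $A_{ij}\ne0$, form $d$ patterns as follows. Neuron $j$ receives the entries $\operatorname{sign}(A_{ij})c_i$, every other neuron $k\le m$ receives $c_k$, and all neurons $k>m$ receive $c_d$. These patterns add $(d/N)\operatorname{sign}A_{ij}$ to $J_{ij}$, and zero to every other coupling involving one of the first $m$ neurons. Repeat them $R|A_{ij}|$ times. ∎

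We ignore the decoupled neurons from now on. In our networks the integer fields $\sum_jA_{ij}\sigma_j^z$ never vanish. Each jump operator then differs from its zero-temperature form by at most $e^{-\beta\lambda}$, so

$$
\|\mathcal L-\mathcal L_{\beta=\infty}\|\le 8m\,e^{-\beta\lambda}. \tag{4}
$$

Start from a *core* network with symmetric integer couplings and nonvanishing fields, and let $\mathcal A$ be its zero-temperature generator. A *wall* is an integer linear form $f$ in the core spins $\sigma_j^z$ that never vanishes. Write $U_f=\operatorname{sign}f$ and $\Pi_fO=\frac12(O+U_fOU_f)$.

For each wall, attach $2K_f$ *probe* neurons whose field is $f$. Since couplings are symmetric, the probes act back on the core. We therefore multiply the core couplings by an integer larger than the sum of the absolute values of all core–probe couplings. The signs of the core fields are then independent of the probes.

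**Lemma 2.** *For every core observable $O$,*

$$
\mathcal L_{\beta=\infty}O=\mathcal AO-\sum_fK_f(1-\Pi_f)O. \tag{5}
$$

*Proof.* A probe has jump operators $E_\pm\sigma^\pm$, where $E_\pm=(1\pm U_f)/2$. For either sign,
$$E_\pm OE_\pm-\tfrac12\{E_\pm,O\}=-\tfrac12(1-\Pi_f)O.$$
The two terms are multiplied by the probe operators $\sigma^-\sigma^+$ and $\sigma^+\sigma^-$, which sum to the identity. The transverse field on the probe commutes with $O$. ∎

Thus the probes dephase the core in an exactly Markovian way, whatever their own state.

### C. A programmable network

**References.** The core contains the reference $0$ and a partner $0'$. For every other core neuron put $n_i=(1+\sigma_0^z\sigma_i^z)/2$, and call it *active* if $n_i=1$. We assign it an *input* $\varphi_i$, an affine function of the other $n_j$ with integer coefficients and half-integer constant term. The coefficient of $n_j$ in $\varphi_i$ will equal that of $n_i$ in $\varphi_j$.

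The field of neuron $i$ is $2\sigma_0^z\varphi_i$. This is a nonvanishing integer linear form, in which the constant term has become a coupling to neuron $0$. At zero temperature, neuron $i$ turns on at rate one if $\varphi_i>0$ and off at rate one if $\varphi_i<0$. We couple $0$ and $0'$ ferromagnetically, more strongly than all other core couplings of $0$ together, so that each aligns with the other.

**Registers.** A register $q$ has two *logical* neurons and $M$ *traps*. Let $\nu_q$ be its number of active neurons. In the *logical states* $|0\rangle,|1\rangle$, only the corresponding logical neuron is active. We write $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$, and $|\varnothing\rangle$ for the state with $\nu_q=0$. The logical neurons of the first $n$ registers are the visible pairs.

**Controller.** A *program* is a finite directed acyclic graph with a source $\alpha$ and a unique terminal vertex $\omega$, not adjacent to $\alpha$. Each vertex $w$ carries a *test* $\tau_w$, an affine function of the register occupations with integer coefficients and half-integer constant term. The test *holds* if $\tau_w>0$, and is *trivial* if $\tau_w=1/2$.

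Each vertex other than $\omega$ has either one child with trivial test or two children with opposite tests. A vertex other than $\alpha,\omega$ whose own test is trivial may be labelled as *opening* one register.

The controller has one neuron per vertex. Let $o_q$ count the active vertices that open $q$, and call $q$ *open* if $o_q\ge1$. We require the following rules.

- **(R1)** A logical neuron has positive input exactly when no other neuron of its register is active.
- **(R2)** A trap has positive input exactly when no other neuron of its register is active and the register is open.
- **(R3)** A vertex $w$ has positive input exactly when no other vertex is active, or when the only other active vertex is a parent of $w$ and the test of $w$ holds.

To realise them, number the vertices $1,\dots,\Lambda$ in topological order, so that $\omega=\Lambda$. Let $t_w$ count the active traps in the register opened by $w$, with $t_w=0$ if there is none. Let $\chi_i=\sum_w\tau_{w,i}n_w$, where $\tau_{w,i}$ is the coefficient of $n_i$ in $\tau_w$. Set

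$$
\begin{aligned}
\varphi_i&=B'\big(\tfrac12-\nu_q+n_i\big)+\chi_i&&(i\text{ a logical neuron of }q),\\
\varphi_i&=B\big(o_q-\tfrac12\big)-B'(\nu_q-n_i)+\chi_i&&(i\text{ a trap of }q),\\
\varphi_w&=bw+\tau_w+Bt_w-\textstyle\sum_{u\ne w}c_{uw}n_u&&(w\text{ a vertex}).
\end{aligned} \tag{6}
$$

Here $c_{uw}=b\max(u,w)$ for adjacent vertices and $c_{uw}=b(\Lambda+1)$ otherwise. Choose odd integers $B>2\max|\chi_i|$ and $B'\ge(\Lambda+1)B$, and an integer $b>\max|\tau_w+Bt_w|$.

The coefficients are symmetric, and (R1) and (R2) follow from the choice of $B$ and $B'$. For (R3), a single active parent of $w$ cancels the term $bw$. What remains is $\tau_w+Bt_w$, which has the sign of $\tau_w$. Any other nonempty set of active vertices subtracts at least $b(w+1)$.

**Walls.** Fix an integer $\kappa\ge1$. There is one *weak* wall, $\sigma_\alpha^z$, with $K_f=\kappa$. The following *strong* walls have $K_f=\kappa^2$:

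- $\sigma_i^z$ for both references, every trap, and every vertex except $\alpha$;
- $2\sigma_0^z(\nu_q-j+\frac12)$ for every $q$ and $2\le j\le M+2$;
- $2\sigma_0^z(\nu_q+o_q-\frac12)$ for every $q$.

No strong wall depends on $\sigma_\alpha^z$.

### D. Derivation of the effective equations

Below, $C$ denotes a positive quantity bounded by a polynomial in the number of core neurons. It is independent of $\kappa$ and may change from line to line.

Call the joint eigenspaces of the $U_f$ *blocks*, and let $\Pi=\prod_f\Pi_f$ be the projection onto block-diagonal observables. A block fixes the references, the controller, the traps and each $\nu_q$, with one exception: in an open register, $|\varnothing\rangle$ and the logical states are not distinguished. The block-diagonal part of the Hamiltonian is therefore

$$
H_0=\sqrt2\,\Omega\sum_q\mathbf 1[q\text{ open}]\,\big(|\varnothing\rangle\langle+|+|+\rangle\langle\varnothing|\big)_q. \tag{7}
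$$

On block-diagonal observables, $\mathcal L_0=\Pi\mathcal A$ is a Lindblad generator. It has Hamiltonian $H_0$ and the zero-temperature jumps, each accompanied by a measurement of the block. Define also

$$
\mathcal TO=\sigma_\alpha^xO\sigma_\alpha^x-O,\qquad r=2\Omega^2/\kappa .
$$

We choose $\lambda$ so that the right side of (4) is at most $r^2$.

**Lemma 3.** *There is a linear map $O\mapsto\widetilde O$ from block-diagonal observables to core observables such that*

$$
\|\widetilde O-O\|\le Cr\|O\|,\qquad \|\mathcal L\widetilde O-(\mathcal L_0+r\mathcal T)O\|\le Cr^2\|O\|. \tag{8}
$$

*Proof.* By (4) we may take $\beta=\infty$. Write (5) as $\mathcal A-\mathcal D$, and note that $\|\mathcal A\|\le C$. Put $\mathcal S=\int_0^\infty(e^{-t\mathcal D}-\Pi)\,dt$, so that $\mathcal D\mathcal S=1-\Pi$.

Let $\Pi_\alpha$ belong to the weak wall, and let $\Pi'$ be the product of the $\Pi_f$ over the strong walls. The $\Pi_f$ commute, and both $\Pi_f$ and $1-\Pi_f$ are contractions. A telescoping sum shows that the strong part of $e^{-t\mathcal D}$ is within $Ce^{-\kappa^2t}$ of $\Pi'$. Hence

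$$
\mathcal S=\kappa^{-1}(1-\Pi_\alpha)\Pi'+O(C\kappa^{-2}).
$$

Define $\widetilde O=O+\mathcal S\mathcal AO+(\mathcal S\mathcal A)^2O$. This gives the first bound, and the exact identity

$$
(\mathcal A-\mathcal D)\widetilde O=\Pi\mathcal AO+\Pi\mathcal A\mathcal S\mathcal AO+\mathcal A(\mathcal S\mathcal A)^2O .
$$

The last term is $O(C\kappa^{-2})\|O\|$.

For the middle term, let $\mathcal V=i\Omega[\sigma_\alpha^x,\cdot\,]$. The map $\mathcal A-\mathcal V$ commutes with conjugation by $\sigma_\alpha^z$. The map $\mathcal V$ anticommutes with this conjugation and commutes with $\Pi'$. Thus $(1-\Pi_\alpha)\Pi'\mathcal AO=\mathcal VO$, and $\Pi\mathcal A\mathcal VO=\mathcal V^2O=2\Omega^2\mathcal TO$. The middle term is therefore $r\mathcal TO+O(C\kappa^{-2})\|O\|$. ∎

The network is *at rest* if the references agree, $\omega$ is the only active vertex, and all registers are logical. Let $P$ project onto these states and put $Q=1-P$. The range of $P$ consists of two blocks, which are mirror images. Both $H_0$ and all zero-temperature core jumps annihilate it. Hence $P\mathcal L_0O=0$ for block-diagonal $O$.

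**Lemma 4.** *There is a diagonal observable $Y$ with $Q\le Y\le CQ$ and $\mathcal L_0Y\le-Q$. Consequently, every block-diagonal $Z$ with $PZ=0$ satisfies $\|e^{t\mathcal L_0}Z\|\le Ce^{-t/C}\|Z\|$.*

*Proof.* We build $Y$ from three terms.

For the registers, assign the value $0$ to a logical state, $1$ to $|\varnothing\rangle$, and $\nu_q+1$ to any other configuration. Let $Y_1$ be the sum of these values. Suppose the references agree and the controller is at $\{\omega\}$, so that all registers are closed. By (R1) and (R2), each non-logical register has drift at most $-1$, and logical registers do not move.

For the controller, define $Y_2$ on the set of active vertices by

$$
Y_2(\{v\})=3(\Lambda-v),\qquad Y_2(\{v,w\})=3(\Lambda-v)-1\quad\text{for an edge }v\to w,
$$

and $Y_2(\Sigma)=3\Lambda+|\Sigma|$ for every other set $\Sigma$, including the empty one. Suppose the references agree. Rule (R3) gives the following, whatever the registers contain.

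- From $\{v\}\neq\{\omega\}$, exactly one child turns on at rate one, and $Y_2$ drops by $1$.
- From an edge $\{v,w\}$, the parent turns off at rate one and $Y_2$ drops by at least $2$. The child turns off at rate at most one and $Y_2$ rises by $1$.
- From every other configuration except $\{\omega\}$, some jump is possible and every possible jump lowers $Y_2$ by at least $1$.

Since $Y_2$ commutes with $H_0$, we get $\mathcal L_0Y_2\le-1$ unless the controller is at $\{\omega\}$, where the drift is zero.

Finally, let $Y_3$ indicate that the references disagree. Then $\mathcal L_0Y_3=-2Y_3$. Take
$$Y=Y_1+aY_2+a'Y_3,\qquad a=1+\|\mathcal L_0Y_1\|,\qquad a'=1+\|\mathcal L_0(Y_1+aY_2)\|.$$
Then $\mathcal L_0Y\le-Q$ in every block. The last assertion follows from $\pm Z\le\|Z\|Y$, from $\mathcal L_0Y\le-Y/C$, and from positivity of $e^{t\mathcal L_0}$. ∎

### E. Running a circuit

Under $\mathcal L_0$, a controller placed at $\{\alpha\}$ moves through the program and eventually comes to rest. We call this a *run*. By mirror symmetry it suffices to treat references that both point up.

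**Lemma 5.** *Let $\Phi$ be an $n$-qubit channel given by a real circuit of size $\ell$, and let $\Omega\ne0$. In time polynomial in $\ell$ and $1/\delta$ one can construct registers and a program, with polynomially bounded coefficients, having the following property. For every logical initial state of the registers, the run leaves the first $n$ registers within trace norm $\delta$ of $\Phi$ applied to their initial state.*

*Proof.* We use the quantum-jump description of $\mathcal L_0$. Cut a run at the times when it first reaches specified single vertices. The pieces are quantum instruments that compose in sequence, so their errors in diamond norm add. We construct pieces for two kinds of measurement and then build the gates from them.

*Threshold measurements.* Suppose that the controller is at a non-opening vertex $v$ whose children have tests $\pm\tau$, and that all registers are logical. The only possible jumps activate a child. They apply the projectors $\mathbf 1[\pm\tau>0]$, at total rate one. The chosen child then stays on while $v$ turns off. All logical states lie in one block for each controller configuration, so nothing else is measured.

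This is an exact projective measurement of $\operatorname{sign}\tau$. A sequence of such tests measures the value of an integer linear form. Along edges with trivial tests, closed logical registers are undisturbed.

*Measurement in the basis $|\pm\rangle$.* Take a path $v_1,\dots,v_D$ of vertices that open $q$. Let the two children of $v_D$ test whether a trap of $q$ is active, with "yes" recorded as outcome $+$. Follow each child by a path of $D$ non-opening vertices. This piece acts on no register other than $q$.

The input $|-\rangle$ is annihilated by $H_0$ and by all jumps of $q$. It gives outcome $-$ with certainty and is unchanged.

The input $|+\rangle$ is coupled to $|\varnothing\rangle$ with strength $g=\sqrt2\,\Omega$ while $q$ is open. The state $|\varnothing\rangle$ decays at rate $\Gamma=M+2$, activating a uniformly chosen neuron of $q$. Up to phases, the no-jump amplitudes obey
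$$\dot a_+=-ga_\varnothing,\qquad \dot a_\varnothing=ga_+-\tfrac\Gamma2a_\varnothing .$$
Integrating the derivatives of $a_+^2$, $a_\varnothing^2$ and $a_+a_\varnothing$ gives the mean time to the first jump:

$$
\int_0^\infty(a_+^2+a_\varnothing^2)\,dt=\frac{\Gamma}{4g^2}+\frac2\Gamma=O(M).
$$

The time between the activations of $v_1$ and $v_D$ is a sum of $2D-2$ unit exponential variables, independent of $q$. Its reciprocal has mean $1/(2D-3)$. By Markov's inequality, a trap is active before $v_D$ turns on, except with probability $O(1/M+M/D)$.

The trap stays active until $v_D$ turns off, so the outcome is $+$. It then decays, and the register refills to $|0\rangle$ or $|1\rangle$ with equal probabilities. This finishes before the final path ends, except with probability $O(1/D)$.

Take $D=M^2$. On input $|+\rangle$ the total failure probability is $O(1/M)$. Kraus operators with outcome $+$ annihilate $|-\rangle$, and those with outcome $-$ have total weight $O(1/M)$ on $|+\rangle$. By Cauchy–Schwarz, the image of $|+\rangle\langle-|$ has trace norm $O(M^{-1/2})$.

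Up to a diamond-norm error $O(M^{-1/2})$, the piece thus measures in the basis $|\pm\rangle$. It leaves $|-\rangle$ after outcome $-$, and a maximally mixed qubit after outcome $+$. Repeating until the outcome is $-$ prepares $|-\rangle$.

*Sign gates.* Read three registers as an integer $x\in\{0,\dots,7\}$. Prepare $k\ge4$ ancillas in $|-\rangle$, read them as an integer $y$, and measure $z=x+y$. If $7\le z\le2^k-1$, the Kraus operator is

$$
2^{-k/2}\sum_x(-1)^{|z-x|}\,|x,\,z-x\rangle\langle x|,
$$

where $|\cdot|$ is the binary Hamming weight. This is proportional to an isometry. The remaining outcomes have total probability $7\cdot2^{-k}$ and count as errors.

Now measure the ancillas in the basis $|\pm\rangle$, writing $e_j=1$ for outcome $+$ and $e_j=0$ otherwise. The string $e$ is uniform, and the three registers undergo the known sign gate

$$
|x\rangle\mapsto(-1)^{e\cdot\operatorname{bin}(z-x)}|x\rangle .
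$$

Fix $j\in\{1,\dots,7\}$. If $z\equiv7+j\pmod{16}$, the binary digit of weight $8$ in $z-x$ equals $\mathbf 1[x<j]$, and the higher digits do not depend on $x$. Hence, with probability at least $2^{-8}$, the gate is $(-1)^{\mathbf 1[x<j]}$ up to a global sign.

These seven gates generate all sign gates on three qubits, modulo a global sign. Repeat the trial, keeping track of the accumulated gate, and stop when it is the desired one. From any accumulated gate this happens within seven trials with probability at least $2^{-56}$.

*Hadamard gates and resets.* Prepare a second register in $|+\rangle$, using $|-\rangle$ and a sign gate. Apply a controlled-$Z$ and measure the first register in the basis $|\pm\rangle$. This moves the qubit to the second register and applies $X^a\mathsf H$, with $a$ a known uniform bit [17].

Three such moves around a triangle of registers apply $\mathsf H$ in place, up to a known Pauli operator. Two moves, there and back, apply a known and uniformly random Pauli operator. Repeat the latter until the accumulated Pauli operator is trivial. A reset consists of preparing $|-\rangle$ and applying $Z$ and $\mathsf H$.

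*Size.* The program first resets all work qubits and then executes the gates in order. Every loop above ends with probability bounded below within a bounded number of rounds. Truncate it after $O(\log(\ell/\delta))$ rounds, which makes the graph acyclic. Take $2^k$ and $M$ to be sufficiently large polynomials in $\ell/\delta$, so that the errors sum to at most $\delta$.

A vertex needs to record only the current gate, a bounded number of counters, the accumulated sign and Pauli gates, and the current $z$ and $e$. The number of vertices and all coefficients are therefore polynomial. ∎

## III. Results

### A. Universal slow dynamics

**Theorem 1.** *Fix $\Omega\ne0$, $0<\beta\le\infty$ and $\eta>0$. Let $\Phi$ be an $n$-qubit channel given by a real circuit of size $\ell$, and let $0<\varepsilon<1$. In time polynomial in $\ell$ and $1/\varepsilon$ one can construct $p\le N^{1+\eta}$ patterns on $N$ neurons, a rate $\gamma$ and a time $t_0$, with $N$, $1/\gamma$ and $t_0$ polynomially bounded, such that the following holds.*

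*For every initial state of the network (1)–(2), every $t\ge t_0$ and every $s\ge0$,*

$$
\operatorname{Tr}\rho_L(t)\ge1-\varepsilon,\qquad
\big\|\rho_L(t+s)-e^{\gamma s(\Phi-\mathrm{id})}\rho_L(t)\big\|_1\le\varepsilon(1+\gamma s). \tag{9}
$$

*If the network starts at rest, this holds for all $t\ge0$. At $\beta=\infty$ one can take $p\le N^\eta$.*

The semigroup in (9) applies $\Phi$ at the times of a Poisson process of rate $\gamma$.

*Proof.* Use the program of Lemma 5 with $\delta=\varepsilon/2$, and put $\gamma=r/2=\Omega^2/\kappa$. We write $\langle\cdot\rangle_t$ for expectations under the exact dynamics.

*The network stays close to rest.* Lemmas 3 and 4 give $\mathcal L\widetilde Y\le-\widetilde Y/C+Cr$. Therefore

$$
\langle Q\rangle_t\le e^{-t/C}\langle Y\rangle_0+Cr, \tag{10}
$$

where $\langle Y\rangle_0\le C$, and $\langle Y\rangle_0=0$ for a network at rest. Also $\operatorname{Tr}\rho_L(t)\ge1-\langle Q\rangle_t$.

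*The effect of a trigger.* For an $n$-qubit observable $O$ with $\|O\|\le1$, define

$$
\widehat O=\lim_{t\to\infty}e^{t\mathcal L_0}(PO^\sharp).
$$

The limit exists by Lemma 4, because $P\mathcal L_0(PO^\sharp)=0$. It satisfies $\|\widehat O\|\le1$, $\mathcal L_0\widehat O=0$ and $P\widehat O=PO^\sharp$. It gives the expectation of $O^\sharp$ once the dynamics $\mathcal L_0$ has come to rest.

Flipping $\alpha$ in a resting state produces the controller configuration $\{\alpha,\omega\}$. By (R3), either vertex is equally likely to turn off first, and nothing else moves. With probability one half the state returns to rest unchanged. Otherwise a run begins.

Put $O'=\Phi^\dagger O-O$ and $Z=\mathcal T\widehat O-\frac12\widehat{O'}$. By Lemma 5,

$$
\|PZ\|\le\delta/2 .
$$

*Intertwining the generators.* Let $Z_1=\int_0^\infty e^{t\mathcal L_0}(QZ)\,dt$. By Lemma 4, $\|Z_1\|\le C$ and $\mathcal L_0Z_1=-QZ$. Hence

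$$
(\mathcal L_0+r\mathcal T)(\widehat O+rZ_1)=\gamma\widehat{O'}+rPZ+r^2\mathcal TZ_1 .
$$

Let $\mathcal JO$ be the image of $\widehat O+rZ_1$ under the map of Lemma 3. Then $\mathcal J$ is linear and

$$
\|\mathcal JO-\widehat O\|\le Cr,\qquad \|\mathcal L\mathcal JO-\gamma\,\mathcal J(\Phi^\dagger-\mathrm{id})O\|\le\gamma(\delta+Cr). \tag{11}
$$

Put $O_s=e^{\gamma s(\Phi^\dagger-\mathrm{id})}O$, which has norm at most one. Differentiating $\langle\mathcal JO_{s-u}\rangle_{t+u}$ in $u$ and using (11) gives

$$
|\langle\mathcal JO\rangle_{t+s}-\langle\mathcal JO_s\rangle_t|\le\gamma s(\delta+Cr).
$$

The operators $\widehat O$ and $O^\sharp$ commute with $P$ and agree on its range. Thus

$$
|\langle\mathcal JO\rangle_t-\operatorname{Tr}(\rho_L(t)O)|\le Cr+2\langle Q\rangle_t .
$$

Taking the supremum over $O$, we find that the trace norm in (9) is at most

$$
\gamma s(\delta+Cr)+2Cr+2\langle Q\rangle_t+2\langle Q\rangle_{t+s}.
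$$

By (10), polynomially large $\kappa$ and $t_0$ give (9).

*The patterns.* The size $m$ and the entries of the integer coupling matrix are polynomially bounded. For $\beta<\infty$ we need $\lambda\ge\lambda_0$, where $\lambda_0=\max\{1,\beta^{-1}\ln(8m/r^2)\}$. Lemma 1 achieves this with $p\le(\lambda_0N+d)S$. A polynomially large $N$ makes this at most $N^{1+\eta}$. For $\beta=\infty$ take $R=1$, so that $p=dS$ is independent of $N$. ∎

Call a Lindblad generator *real* if it commutes with entrywise complex conjugation.

**Corollary.** *Let $\Omega\neq0$ and $0<\beta\le\infty$. For every real Lindblad generator $\mathcal G$ on $n$ qubits and every $\varepsilon>0$, there is a network satisfying (9) with $\mathcal G$ in place of $\Phi-\mathrm{id}$. If $\mathcal G$ is a sum of polynomially many real generators of bounded norm and bounded support, then $N$, $p$, $1/\gamma$ and $t_0$ are polynomial in $n$ and $1/\varepsilon$.*

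*Proof.* Write $\mathcal G=\sum_j\mathcal G_j$, with a single term in the general case. The channel $e^{\Delta\mathcal G_j}$ has a real Choi matrix, hence real Kraus operators and a real orthogonal dilation. Approximate each such channel to accuracy $\Delta^2$ by a real circuit, and let $\Phi$ be their product.

For small $\Delta\le1$ we have $\|(\Phi-\mathrm{id})/\Delta-\mathcal G\|_\diamond\le\varepsilon/2$. In the local case an inverse-polynomial $\Delta$ suffices. Apply Theorem 1 with accuracy $\varepsilon\Delta/2$, compare the two contraction semigroups by Duhamel's formula, and rename $\gamma\Delta$ as $\gamma$. ∎

### B. Stationary states

**Theorem 2.**

*(i) Let $\Omega\ne0$ and $0<\beta\le\infty$. For every real $n$-qubit density matrix $\rho_*$ and every $\varepsilon>0$, there are patterns and a time $t_1$ such that $\|\rho_L(t)-\rho_*\|_1\le\varepsilon$ for all $t\ge t_1$ and all initial states. If a real circuit of size $\ell$ prepares $\rho_*$, the construction and $t_1$ are polynomial in $\ell$ and $1/\varepsilon$.*

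*(ii) For $\beta<\infty$ and arbitrary patterns, the stationary state is unique and its encoded state is real. If $\Omega=0$, it is diagonal.*

Thus, for $\Omega\neq0$ and $0<\beta<\infty$, the states that can be approximated by encoded stationary states are exactly the real density matrices.

*Proof.* (i) A real density matrix has a real purification, so it can be approximated by the output of a real circuit. We may therefore assume that a circuit prepares $\rho_*$. Let $\Phi$ reset its input and run this circuit. Then

$$
e^{\gamma s(\Phi-\mathrm{id})}\rho=e^{-\gamma s}\rho+(1-e^{-\gamma s})\rho_*\operatorname{Tr}\rho .
$$

Apply Theorem 1 with accuracy $\varepsilon'$ on the interval $[t-s,t]$, where $\gamma s=\ln(1/\varepsilon')$. For every $t\ge t_0+s$ the error is at most $\varepsilon'[4+\ln(1/\varepsilon')]$. Choose $\varepsilon'$ to make this at most $\varepsilon$.

(ii) For finite $\beta$, the product $L_{i+}L_{i-}$ is the projector onto $\sigma_i^z=1$ times an invertible diagonal matrix. That projector is therefore a polynomial in $L_{i+}L_{i-}$. It follows that the jump operators generate all diagonal matrices, then all $\sigma_i^\pm$, and so the full matrix algebra.

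The support of a stationary state is invariant under the jump operators. Hence every stationary state has full rank. If there were two, the line through them would contain a stationary state of lower rank.

Let $U=\prod_i\sigma_i^z$. The map $\rho\mapsto U\bar\rho\,U$ commutes with the dynamics, since conjugation by $U$ reverses the signs of $H$ and of every jump operator, all of which are real. It therefore fixes the stationary state. Every $O^\sharp$ commutes with $U$, so $\rho_L=\bar\rho_L$.

For $\Omega=0$, conjugation by each single $\sigma_i^z$ is a symmetry. The stationary state is then diagonal. ∎

### C. Computational phase diagram

Consider the following promise problem at fixed $(\beta,\Omega)$. The input consists of the patterns, a classical initial configuration, two neurons $i,j$, and a time $t$ written in unary. One must decide whether $\langle\sigma_i^z\sigma_j^z\rangle_t\ge1/2$ or $\langle\sigma_i^z\sigma_j^z\rangle_t\le-1/2$.

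**Theorem 3.** *If $\Omega=0$ or $\beta=0$, this problem is in BPP. Otherwise it is BQP-complete. For any fixed $\eta>0$, hardness persists under the additional promises that $p\le N^{1+\eta}$ and that the same inequality holds for every initial state and at every later time.*

*Proof.* For $\Omega=0$ the evolution is a classical Glauber chain, which can be sampled efficiently. For $\beta=0$ the neurons are independent.

For membership in BQP, consider the channel with Kraus operators $\sqrt\Delta\,L_{i\pm}$ and $(1-\Delta\sum_\pm L_{i\pm}^\dagger L_{i\pm})^{1/2}$. It agrees with a time step $\Delta$ of the $i$-th dissipator up to $O(\Delta^2)$. To implement it, compute $h_i$ reversibly, apply a controlled operation to neuron $i$ and an ancilla, and uncompute $h_i$. The last step is possible because $h_i$ does not involve neuron $i$. Alternating these channels with single-spin rotations simulates (1) with error $O(N^2t\Delta)$, as in Ref. [21].

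For hardness, take a real circuit whose output qubit is $|1\rangle$ on yes-instances and $|0\rangle$ on no-instances, with error probability at most $1/100$. Apply Theorem 2(i) to this one-qubit state with $\varepsilon=1/100$. Let $i$ be the reference and $j$ the second neuron of the visible pair.

On the encoded subspace, $\sigma_i^z\sigma_j^z$ equals $(|1\rangle\langle1|-|0\rangle\langle0|)^\sharp$. The complement has weight at most $\varepsilon$. For all $t\ge t_1$ and all initial states, the correlation is therefore at least $0.96$ on yes-instances and at most $-0.96$ on no-instances. ∎

## IV. Discussion

The transverse field has two tasks in the construction. It distinguishes $|+\rangle$ from $|-\rangle$ in an open register, and it returns the controller to the top of its energy landscape. Everything else is done by classical spin flips and the measurements they perform. A weaker field only makes the network larger and slower, which is why the boundary in Theorem 3 lies at $\Omega=0$.

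Ref. [8] proposed that persistent oscillations reflect unitary motion in a stationary manifold. The Corollary shows that the model can approximate such motion over any prescribed number of periods: take $\mathcal G\rho=[K,\rho]$ with $K$ real and antisymmetric. This does not establish that interpretation for the mean-field limit cycles themselves. Complex generators can be accommodated in the usual way, by representing $i$ as a real matrix on one extra qubit prepared in an eigenstate of that matrix.

Theorem 1 also gives associative retrieval of entangled patterns, in the spirit of Refs. [11,12]. Let $\Phi$ measure a cue $x$ and overwrite a second register with a state prepared from $x$ by a real circuit. Since $\Phi^2=\Phi$, a network started at rest is within $\varepsilon(1+\gamma t)+2e^{-\gamma t}$ of $\Phi\rho_L(0)$. The retrieved states need not be orthogonal, and the basins can be specified by any efficient classical rule. This guarantee covers polynomially long times.

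There is no conflict with the mean-field results of Refs. [8,9], which keep $p$ fixed. In that regime neurons with equal pattern entries are interchangeable. For classical initial configurations, permutation symmetry then reduces (1) to a linear problem of polynomial dimension, as in Ref. [22]. Our networks have a growing number of highly correlated patterns, and some of their individual couplings are strong compared with the temperature.

## V. Conclusions

With designed Hebbian patterns, any nonzero transverse field turns the Hopfield NN at finite temperature into an autonomous universal quantum computer. The network needs no initialisation, and the answer can be read from its stationary state after a polynomial time. On encoded qubits, the only obstruction to approximating a stationary state is an antiunitary symmetry, which forces real matrix elements.

The overheads are large polynomials and we have not optimised them. The main open question is whether universality survives at fixed positive temperature and bounded load $p/N$. A second is whether any quantum advantage remains when the patterns are random.

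## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).

[3] P. Orponen, Neural Comput. **8**, 403 (1996).

[4] N. Le Roux and Y. Bengio, Neural Comput. **20**, 1631 (2008).

[5] F. Verstraete, M. M. Wolf and J. I. Cirac, Nat. Phys. **5**, 633 (2009).

[6] P. Zanardi, J. Marshall and L. Campos Venuti, Phys. Rev. A **93**, 022312 (2016).

[7] G. Dünnweber, G. Styliaris and R. Trivedi, arXiv:2601.20818.

[8] P. Rotondo, M. Marcuzzi, J. P. Garrahan, I. Lesanovsky and M. Müller, J. Phys. A **51**, 115301 (2018); arXiv:1701.01727.

[9] E. Fiorelli, M. Müller, I. Lesanovsky and F. Carollo, New J. Phys. **25**, 083010 (2023).

[10] L. Bödeker, E. Fiorelli and M. Müller, Phys. Rev. Research **5**, 023074 (2023).

[11] A. Labay-Mora, E. Fiorelli, R. Zambrini and G. L. Giorgi, arXiv:2408.14272.

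[12] Q. Hu, K. Agarwal and I. Martin, arXiv:2609.28726.

[13] P. Facchi and S. Pascazio, Phys. Rev. Lett. **89**, 080401 (2002).

[14] D. Burgarth, P. Facchi, V. Giovannetti, H. Nakazato, S. Pascazio and K. Yuasa, Nat. Commun. **5**, 5173 (2014).

[15] E. Arimondo, Prog. Opt. **35**, 257 (1996).

[16] M. A. Nielsen, Phys. Lett. A **308**, 96 (2003).

[17] X. Zhou, D. W. Leung and I. L. Chuang, Phys. Rev. A **62**, 052316 (2000).

[18] E. Knill, R. Laflamme and G. J. Milburn, Nature **409**, 46 (2001).

[19] T. G. Kurtz, J. Funct. Anal. **12**, 55 (1973).

[20] Y. Shi, Quantum Inf. Comput. **3**, 84 (2003).

[21] M. Kliesch, T. Barthel, C. Gogolin, M. Kastoryano and J. Eisert, Phys. Rev. Lett. **107**, 120501 (2011).

[22] B. A. Chase and J. M. Geremia, Phys. Rev. A **78**, 052101 (2008).
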